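# The Best Hölder Exponent in Error Bounds for Strongly Convex Semidefinite Programming Is 1/2, 2/3, 3/4 or 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal solution of a convex semidefinite programming problem as a function of the constant term of its linear matrix inequality. We assume the Slater condition and an objective with a locally Lipschitz gradient. For strongly convex objectives, Deng and Hu bounded the distance between two perturbed solutions by a multiple of the square root of the distance between the perturbations. For every strongly convex problem satisfying our assumptions, we determine the best exponent for which such a bound holds uniformly near the unperturbed problem. It is always 1/2, 2/3, 3/4 or 1. All four values occur, and three rank tests decide among them. For objectives that are uniformly convex of order $\beta\geq2$, a full rank condition raises the exponent $1/\beta$ of Deng and Hu to $2/(\beta+1)$, with explicit constants. We also find the exact exponent for patterned covariance problems.

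**Key words:** Constant rank, Error bounds, Hölder continuity, Patterned covariance matrices, Semidefinite programming, Sensitivity analysis

## 1. Introduction

Let $B_0,\ldots,B_n$ be real symmetric matrices of order $m$, write $B(x)=\sum_{i=1}^n x_iB_i$, and let $f$ be a convex function on $\mathbb R^n$. For a symmetric matrix $P$, consider

$$\text{(P)}\qquad \text{minimize } f(x)\qquad\text{subject to } B(x)+B_0-P\succeq0 .$$

The case $P=0$ is the unperturbed problem, and $X(P)$ denotes the optimal solution. Deng and Hu [1, Theorem 2.3] assumed that the range of $B$ contains a positive definite matrix, and that $f$ is continuously differentiable and uniformly convex of order $\beta$. They proved

$$\|X(P)-X(Q)\|\leq\kappa\|P-Q\|^\gamma\qquad\text{for all } P,Q \text{ near } 0, \tag{1}$$

with $\gamma=1/\beta$ and a computable $\kappa$. A strongly convex objective thus gives $\gamma=1/2$.

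This paper determines how far that exponent can be raised. We weaken the assumption on $B$ to the Slater condition, and we add the assumption that $\nabla f$ is locally Lipschitz. Our main result, Theorem 2.2, treats strongly convex $f$. It attaches to the problem an index $d$, the least length of a chain of subspaces at which a certain rank drops, and shows that the largest $\gamma\in(0,1]$ for which (1) holds is as follows.

| $d$ | $1$ | $2$ | $3$ | $\infty$ |
|---|---|---|---|---|
| best exponent | $1/2$ | $2/3$ | $3/4$ | $1$ |

No other value of $d$ is possible. Hence (1) with any exponent above $1/2$ implies (1) with $2/3$, any exponent above $2/3$ implies $3/4$, and any exponent above $3/4$ implies a Lipschitz bound. Neither strict complementarity nor uniqueness of the multiplier is assumed. The constant in Theorem 2.2 comes from a compactness argument. Under a full rank condition, Theorem 2.1 gives explicit constants and an exponent larger than $1/\beta$ for every $\beta\geq2$.

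The feasible set estimates of [1] were refined in [2, 3]. Error bounds for a fixed semidefinite system without the Slater condition go back to Sturm [4]; see [5] for recent explicit versions. For optimal solutions, $1/2$ is the exponent supplied by the general theory [6, Section 4.4], [7], and Lipschitz stability has an abstract coderivative characterization [8]. Lipschitz stability of the primal-dual pair is governed by nondegeneracy and the strong second-order condition [9, 10], and its robust isolated calmness is characterized in [11].

Two earlier results are closest to ours. Bonnans and Shapiro [6, Example 4.54] exhibited a strongly convex problem whose solution moves at rate $t^{2/3}$ along a ray of perturbations (see also [11, Example 1]). Ralph and Dempe [12] showed that, in nonlinear programming, Janin's constant rank condition [13] yields Lipschitz solutions even when multipliers are not unique. The use of constant rank below comes from that work; constant rank conditions for semidefinite programs were introduced for other purposes in [14]. To our knowledge, the conditions for the exponents $2/3$ and $3/4$, and the fact that no further exponent occurs, are new. Note that (1) lets both $P$ and $Q$ vary. We make no claim about the best exponent when $Q$ is fixed at $0$.

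We use the following notation. The space $\mathbb S^m$ of symmetric matrices carries the trace inner product, matrix norms are Frobenius norms, and $B^*Y=(\langle B_i,Y\rangle)_{i=1}^n$. For subspaces $U,V$ of $\mathbb R^m$, let
$$U\odot V=\operatorname{span}\{uv^T+vu^T: u\in U,\ v\in V\}.$$
We write $Z(U,V)=0$ if $u^TZv=0$ for all $u\in U$ and $v\in V$; equivalently, $Z\perp U\odot V$. The orthogonal projector onto $U$ is $\Pi_U$, and $Z_U=\Pi_UZ\Pi_U$. A pair $(S,Y)$ is *complementary* if $S\succeq0$, $Y\succeq0$ and $SY=0$.

## 2. Error bounds

The following assumptions are in force throughout.

ASSUMPTION 1. There are $\hat x\in\mathbb R^n$ and $\rho>0$ with $B(\hat x)+B_0\succeq2\rho I$.

ASSUMPTION 2. The function $f$ is differentiable, $\nabla f$ is locally Lipschitz, and there are $\alpha>0$ and $\beta\geq2$ such that
$$f(x')-f(x)\geq\nabla f(x)^T(x'-x)+\alpha\|x'-x\|^\beta\qquad\text{for all }x,x'.$$

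We consider only perturbations with $\|P\|\leq\rho$. For these, (P) has a unique solution. Moreover, $x=X(P)$ if and only if there is a complementary pair $(S,Y)$ with
$$S=B(x)+B_0-P,\qquad\nabla f(x)=B^*Y .$$
We then call $(x,S,Y)$ a *KKT triple* for $P$. Put
$$\mu=(\|\nabla f(\hat x)\|/\alpha)^{1/(\beta-1)},\qquad M=\mu\|\nabla f(\hat x)\|/\rho ,$$
and let $\ell>0$ be a Lipschitz constant of $\nabla f$ on the ball of radius $3\mu$ about $\hat x$. Since $f(x)\leq f(\hat x)$, we have $\|x-\hat x\|\leq\mu$. Also,
$$\rho\operatorname{tr}Y\leq\langle Y,B(\hat x)+B_0-P\rangle=\nabla f(x)^T(\hat x-x)\leq f(\hat x)-f(x)\leq\rho M ,$$
so $\|Y\|\leq M$.

Let $x_0=X(0)$, $S_0=B(x_0)+B_0$ and $N=\ker S_0$, and let $\Lambda$ be the set of multipliers $Y$ for $P=0$. KKT triples are bounded, and as $P\to0$ their limit points have the form $(x_0,S_0,Y)$ with $Y\in\Lambda$.

DEFINITION 2.1. A *chain of length $k$* is a sequence $F=(F_1,\ldots,F_k)$ of subspaces $F_1\subseteq\cdots\subseteq F_k\subseteq\mathbb R^m$. Set
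$$T(F)=\sum_{i=1}^kF_i\odot F_{k+1-i},\qquad\operatorname{rk}F=\dim B^*T(F).$$

- $F$ is *active* if $\operatorname{ran}Y\subseteq F_1$ for some $Y\in\Lambda$, and $F_k\subseteq N$.
- $F$ is *regular* if no chain with the same dimensions has larger rank.
- $F$ has *full rank* if $B^*:T(F)\to\mathbb R^n$ is injective or surjective. Such a chain is regular.

The *index* $d$ is the least length $k\geq1$ of an active chain that is not regular. If there is no such chain, $d=\infty$.

For lengths one, two and three, $T(F)$ is
$$F_1\odot F_1,\qquad F_1\odot F_2,\qquad F_1\odot F_3+F_2\odot F_2 .$$
We identify a chain of length one with a subspace.

The chains with the same dimensions as $F$ are the images $GF$ under invertible matrices $G$, and $\operatorname{rk}GF$ is the rank of
$$\Phi_G:T(F)\to\mathbb R^n,\qquad\Phi_G(A)=B^*(GAG^T).$$
The minors of $\Phi_G$ are polynomials in $G$. Thus, if $F$ is regular, $\Phi_G$ has constant rank near $G=I$, and its kernel varies continuously there. If $F$ is not regular, there are $G_\nu\to I$ with $\operatorname{rk}G_\nu F>\operatorname{rk}F$.

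For $k\geq2$, put $U=F_1$, $V=F_k$, $W=V\cap U^\perp$, and $H_i=F_{i+1}\cap W$ for $1\leq i\leq k-2$. Then
$$T(F)=(U\odot V)\oplus T(H), \tag{2}$$
where the sum is orthogonal and $T(H)=\{0\}$ if $k=2$.

We begin by comparing two solutions. Given KKT triples $(x,S,Y)$ for $P$ and $(x',S',Y')$ for $Q$, write $\Delta x=x'-x$, and similarly $\Delta S$ and $\Delta Y$. Put
$$\epsilon=\|P-Q\|,\qquad\delta=\|\Delta x\|,\qquad D=\|\Delta Y\| .$$
If $\delta>0$, then $\epsilon>0$ and $D>0$, and we set
$$\theta=\epsilon/\delta,\qquad h=\Delta x/\delta,\qquad Z=\Delta S/\delta,\qquad A=\Delta Y/D. \tag{3}$$

LEMMA 2.1. *If $\delta>0$, then for every $j\geq1$:*

(a) $2\alpha\delta^\beta\leq\epsilon D\leq2M\epsilon$ *and* $\operatorname{tr}(YS'Y)\leq2M^2\epsilon$;

(b) $\|Z-B(h)\|=\theta$, $\ \|YZY\|\leq2M^2\theta$ *and* $\|YZA\|\leq M\theta$;

(c) $\|B^*A\|^2\leq\ell\epsilon/D$ *and* $\|SA\|^2\leq M\|S\|\epsilon/D$;

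(d) $\|A(ZA)^j\|\leq M\theta^j/D$ *and* $|\operatorname{tr}((ZA)^j)|\leq\theta^j$.

*Proof.* Let $v=\nabla f(x')-\nabla f(x)=B^*\Delta Y$ and $g=\langle S,Y'\rangle+\langle S',Y\rangle=-\langle\Delta S,\Delta Y\rangle$. Since $B(\Delta x)=\Delta S+Q-P$,
$$v^T\Delta x+g=\langle\Delta Y,Q-P\rangle\leq\epsilon D .$$
Assumption 2 gives $v^T\Delta x\geq2\alpha\delta^\beta$. We also have the standard inequality $v^T\Delta x\geq\|v\|^2/\ell$. Indeed, $\varphi(z)=f(z)-\nabla f(x)^Tz$ is minimized at $x$, so $\varphi(x)\leq\varphi(x'-v/\ell)\leq\varphi(x')-\|v\|^2/(2\ell)$; now exchange $x$ and $x'$ and add.

Since $g\leq\epsilon D$ and $\operatorname{tr}(YS'Y)\leq Mg$, we obtain (a) and the first part of (c). Parts (b) and (c) are completed by the relations
$$Y\Delta S\,Y=YS'Y=-Y\Delta S\,\Delta Y,\qquad S\Delta Y=SY',\qquad\|SY'\|^2\leq M\|S\|g .$$

Finally, $\Delta S\,\Delta Y=-(S'Y+SY')$, and the two summands have zero product in either order. Hence
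$$(-1)^j(\Delta S\,\Delta Y)^j=(S'Y)^j+(SY')^j,\qquad(-1)^j\Delta Y(\Delta S\,\Delta Y)^j=Y'(SY')^j-Y(S'Y)^j .$$
The matrix $Y^{1/2}S'Y^{1/2}$ is positive semidefinite with trace $\langle S',Y\rangle$, and likewise with the primes exchanged. So the first expression has trace between $0$ and $g^j$, and the second has norm at most $Mg^j$. This gives (d). $\square$

The products in (d) are tied to chains by the next lemma.

LEMMA 2.2. *Let $R\subseteq E$ be subspaces, let $A,Z\in\mathbb S^m$, and let $k\geq1$. There is a chain $F$ of length $k$ with $R\subseteq F_1$, $F_k\subseteq E$, $A\in T(F)$ and $Z\perp T(F)$ if and only if*
$$\operatorname{ran}A\subseteq E,\qquad Z(R,\,R+\operatorname{ran}A)=0,\qquad A(ZA)^k=0 .$$

*Proof.* Given such a chain, we have $\operatorname{ran}A\subseteq F_k$ and $Z(F_1,F_k)=0$. Further, $Z$ maps $F_i$ into $F_{k+1-i}^\perp$, and $A$ maps $F_{k+1-i}^\perp$ into $F_{i-1}$, where $F_0=\{0\}$. Hence $(AZ)^kA=0$.

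For the converse we use induction on $k$. Let $V=R+\operatorname{ran}A$. If $k=1$, then $Z(V,V)=0$ and we take $F_1=V$. If $k\geq2$, let
$$U=\{u\in V:u^TZv=0\text{ for all }v\in V\}\supseteq R,\qquad W=V\cap U^\perp .$$
Then $Z_V=Z_W$, this matrix is invertible on $W$, and
$$A(ZA)^k=A\,Z_W(A_WZ_W)^{k-1}A. \tag{4}$$
The middle factor $Z_W(A_WZ_W)^{k-1}$ annihilates $R$, and by (4) it vanishes as a bilinear form on $\operatorname{ran}A$. It therefore vanishes on $V$, so it is zero. Cancelling $Z_W$ on both sides gives $A_W(Z_WA_W)^{k-2}=0$.

If $k=2$, take $F=(U,V)$. Otherwise, induction gives a chain $H$ of length $k-2$ in $W$ with $A_W\in T(H)$ and $Z_W\perp T(H)$. By (2), the chain $F=(U,\,U+H_1,\ldots,U+H_{k-2},\,V)$ has the required properties. $\square$

These two lemmas already give an explicit bound. For a complementary pair $(S,Y)$ and $j\geq1$, define
$$\sigma_j(S,Y)=\min\ \max\big\{\|Z-B(h)\|,\ \|YZY\|,\ \|YZA\|,\ \|B^*A\|,\ \|SA\|,\ \|A(ZA)^j\|\big\},$$
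where the minimum is over $h\in\mathbb R^n$ and $A,Z\in\mathbb S^m$ with $\|h\|=\|A\|=1$.

THEOREM 2.1. *Let Assumptions 1 and 2 hold, and let $j\geq1$.*

(a) *Let $\|P\|,\|Q\|\leq\rho$ and $\epsilon=\|P-Q\|$. If $(x,S,Y)$ is a KKT triple for $P$ and $\sigma=\sigma_j(S,Y)>0$, then*
$$\|X(P)-X(Q)\|\leq\max\left\{\frac{\max\{1,2M^2\}\,\epsilon}{\sigma},\ \left(\frac{\max\{\ell,M\|S\|\}\,\epsilon^2}{2\alpha\sigma^2}\right)^{1/\beta},\ \left(\frac{M\epsilon^{j+1}}{2\alpha\sigma}\right)^{1/(\beta+j)}\right\}.$$

(b) *If every active chain of length $j$ has full rank, then $\sigma_j$ is bounded away from zero over the KKT triples for all $P$ near $0$. Consequently (1) holds with*
$$\gamma=\min\{2/\beta,\ (j+1)/(\beta+j)\}>1/\beta .$$

*Proof.* Assume $\delta>0$. At the point $(h,A,Z)$ given by (3), one of the six quantities defining $\sigma$ is at least $\sigma$. We apply Lemma 2.1.

- If it is one of the first three, then $\sigma\leq\max\{1,2M^2\}\theta$.
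- If it is the fourth or fifth, then $D\leq\max\{\ell,M\|S\|\}\epsilon/\sigma^2$.
- If it is the last, then $D\leq M\theta^j/\sigma$.

The first case gives the first term of the bound. The other two give the remaining terms on substitution into $2\alpha\delta^\beta\leq\epsilon D$.

If (b) fails, a passage to the limit gives $Y\in\Lambda$ with $\sigma_j(S_0,Y)=0$. By Lemma 2.2 with $R=\operatorname{ran}Y$ and $E=N$, there is an active chain $F$ of length $j$ with $0\neq A\in T(F)\cap\ker B^*$ and $B(h)\perp T(F)$ for some $h\neq0$. This chain does not have full rank. $\square$

REMARK 2.1. For $j=1$ the exponent is $2/(\beta+1)$, and Example 3.1 shows that it cannot be increased. Any positive lower bound for $\sigma_j$ may be used in (a). The problem defining $\sigma_j$ is nonconvex, and we do not claim that it can be solved efficiently.

To obtain an exact result we must replace full rank by regularity, and show that chains longer than three play no role. The next three lemmas supply the linear algebra.

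LEMMA 2.3. *Let $F$ be a regular chain, and let $Z\in\operatorname{ran}B$ satisfy $Z\perp T(F)$.*

(a) *If $A\in T(F)\cap\ker B^*$, then $AZ=0$.*

(b) *If $F=(U)$ has length one, and some $v\in\mathbb R^m$ satisfies $Zv\perp U$ and $v^TZv\neq0$, then $B^*$ is injective on $U\odot U$.*

*Proof.* Let $A\in T(F)\cap\ker B^*$ and $G_t=I+tC$, where $C$ is any square matrix. By regularity there are $A_t\in\ker\Phi_{G_t}$ with $A_t\to A$ as $t\to0$. Since $Z\in\operatorname{ran}B$ and $\langle Z,A_t\rangle=0$,
$$0=\langle Z,G_tA_tG_t^T\rangle=2t\operatorname{tr}(ZCA_t)+t^2\operatorname{tr}(C^TZCA_t).$$
Dividing by $t$ and letting $t\to0$ gives $\operatorname{tr}(ZCA)=0$ for all $C$, which is (a).

For (b), take $C=vw^T$. The first trace is $w^TA_tZv=0$, so $(v^TZv)(w^TA_tw)=0$ for small $t\neq0$. Hence $w^TAw=0$ for every $w$, and $A=0$. $\square$

The following lemma is the reason that the list of exponents is finite. Its last step is Hopf's covering argument for commutative division algebras [15].

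LEMMA 2.4. *Let $\mathcal L$ be a subspace of $\mathbb S^q$. Suppose that $ZA$ is nilpotent for some nonzero $Z\in\mathcal L$ and nonzero $A\in\mathcal L^\perp$. Then there are nonzero $Z'\in\mathcal L$ and $A'\in\mathcal L^\perp$ with $Z'A'Z'A'Z'=0$.*

*Proof.* Neither $Z$ nor $A$ is definite, for otherwise $ZA$ would be similar to a nonzero symmetric matrix. Let $c=\dim\mathcal L^\perp$. If $\dim\mathcal L=1$, take $Z'=Z$ and $A'=vv^T$, where $v\neq0$ and $v^TZv=0$. If $c=1$, take $A'=A$ and $Z'=vv^T$, where $v\neq0$ and $v^TAv=0$. So assume that $\dim\mathcal L\geq2$, that $c\geq2$, and that the conclusion fails.

Let a nonzero $Z'\in\mathcal L$ have $a$ eigenvalues of one sign and $b\leq a$ of the other. Then
$$Z'=\pm\Big(\sum_{i\leq a}u_iu_i^T-\sum_{i\leq b}v_iv_i^T\Big)$$
with independent vectors $u_i,v_i$. Let $V=\operatorname{ran}Z'$, and let $U$ be spanned by $u_i+v_i$ for $i\leq b$ and by $u_i$ for $i>b$. Then $Z'\in U\odot V$, and this space has dimension
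$$\phi(a,b)=a(a+1)/2+ab .$$
The orthogonal projection of $\mathcal L^\perp$ into $U\odot V$ is orthogonal to $Z'$. So if $c\geq\phi(a,b)$, some nonzero $A'\in\mathcal L^\perp$ is orthogonal to $U\odot V$. Lemma 2.2, with the two matrices interchanged, would then give $Z'(A'Z')^2=0$. Therefore
$$\phi(a,b)>c\qquad\text{for every nonzero }Z'\in\mathcal L. \tag{5}$$

For a subspace $E$ of dimension $e$, let $\mathcal L_E=\mathcal L\cap(E\odot E)$, so that $\dim\mathcal L_E\geq e(e+1)/2-c$. If $\dim\mathcal L_E\geq2$, then $\mathcal L_E$ contains a nonzero matrix with at most $e/2$ eigenvalues of each sign. To see this, consider the matrices in $\mathcal L_E$ with more than $e/2$ positive eigenvalues and those with more than $e/2$ negative eigenvalues. These two sets are open, disjoint and exchanged by negation, so they cannot cover the connected set $\mathcal L_E\setminus\{0\}$.

Let $p$ be the least positive integer with $\phi(p,p)>c$. Then $p\geq2$, because $\phi(1,1)=2$. By (5) and the preceding observation, $\dim\mathcal L_E\leq1$ whenever $e\leq2p-1$. Hence $q\geq2p$, and the choice $e=2p-1$ gives
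$$p(2p-1)-1\leq c\leq\phi(p,p)-1=p(3p+1)/2-1 .$$
The only solutions are $(p,c)=(2,5)$, $(2,6)$ and $(3,14)$. In each case $\phi(p,p-1)\leq c$, and $\dim\mathcal L_E\geq2p$ when $e=2p$.

Fix $E$ of dimension $2p$. The matrices with at most $p$ eigenvalues of each sign form a nonempty closed subset of $\mathcal L_E\setminus\{0\}$. By (5), each of them has exactly $p$ eigenvalues of each sign, so this subset is also open. It follows that every nonzero matrix in $\mathcal L_E$ is invertible on $E$.

Choose independent $Z_1,\ldots,Z_{2p}\in\mathcal L_E$, and define $\psi:E\to\mathbb R^{2p}$ by $\psi(v)=(v^TZ_iv)_i$. For $v\neq0$ the vectors $Z_iv$ are independent. Thus $\psi'(v)$ is invertible, and $\psi(v)=\frac12\psi'(v)v\neq0$. Consequently $\psi/\|\psi\|$ is a local diffeomorphism between two spheres of dimension $2p-1\geq3$. By compactness it is a covering map, and it is injective because these spheres are simply connected. This contradicts $\psi(-v)=\psi(v)$. $\square$

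LEMMA 2.5. *Let $Y\in\Lambda$, $Z\in\operatorname{ran}B$ and $0\neq A\in\ker B^*$. Let $V$ be a subspace with*
$$\operatorname{ran}Y+\operatorname{ran}A\subseteq V\subseteq N,\qquad Z(\operatorname{ran}Y,V)=0,\qquad Z_V\neq0 .$$
*If $A(ZA)^k=0$ for some $k\geq1$, then $d\leq\min\{k,3\}$.*

*Proof.* Suppose first that $d>k$. Lemma 2.2 gives an active chain $F$ of length $k$ with $A\in T(F)$ and $Z\perp T(F)$. This chain is regular, so $AZ=0$ by Lemma 2.3(a). The subspace $U_0=\operatorname{ran}Y+\operatorname{ran}A$ is active, hence regular, and it satisfies $Z(U_0,V)=0$. Some $v\in V$ has $v^TZv\neq0$, so Lemma 2.3(b) gives $A=0$, a contradiction. Thus $d\leq k$.

To prove $d\leq3$, let $U=\{u\in V:u^TZv=0\text{ for all }v\in V\}$ and $W=V\cap U^\perp$. Then $\operatorname{ran}Y\subseteq U$, $Z_W\neq0$, and (4) holds for every exponent. If $A_W=0$, then $A(ZA)^2=0$, and $d\leq2$ by the first part. Otherwise put
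$$\mathcal L=\{Z'_V:Z'\in\operatorname{ran}B\}\cap(W\odot W).$$
Within $V\odot V$, the orthogonal complement of $\{Z'_V:Z'\in\operatorname{ran}B\}$ is $\ker B^*\cap(V\odot V)$. Therefore the orthogonal complement of $\mathcal L$ within $W\odot W$ is
$$\mathcal L^\perp=\{A'_W:A'\in\ker B^*\cap(V\odot V)\}.$$
We have $Z_W\in\mathcal L$, $A_W\in\mathcal L^\perp$, and $A_W(Z_WA_W)^k=\Pi_WA(ZA)^k\Pi_W=0$.

Lemma 2.4 now provides $Z'\in\operatorname{ran}B$ with $Z'_V=Z'_W\neq0$, and a nonzero $A'\in\ker B^*\cap(V\odot V)$, such that $Z'_W(A'_WZ'_W)^2=0$. As in (4), $A'(Z'A')^3=0$. The first part, applied to $Y,Z',A',V$, gives $d\leq3$. $\square$

Next we show that the hypothesis $Z_V\neq0$ is met by the limits that arise when a Lipschitz bound fails.

LEMMA 2.6. *Let $\beta=2$ and $d\geq2$. Consider KKT triples for $P_\nu\to0$ and $Q_\nu\to0$ with $\delta_\nu>0$ and $\theta_\nu\to0$. Suppose that $h_\nu\to h$ and $Y_\nu\to Y$. Put $Z=B(h)$ and $V=\{v\in N:YZv=0\}$. Then $Z_V\neq0$.*

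*Proof.* Suppose that $Z_V=0$. We pass to subsequences freely. By Lemma 2.1(b), $Z_\nu\to Z$. Let $u_{i\nu}$ be orthonormal eigenvectors of $S'_\nu$ with eigenvalues $s_{i\nu}$, and let $u_{i\nu}\to u_i$. Each $u_i$ is an eigenvector of $S_0$. Since $Y_\nu S_\nu=0$,
$$s_{i\nu}Y_\nu u_{i\nu}=\delta_\nu Y_\nu Z_\nu u_{i\nu}. \tag{6}$$

Let $J=\{i:u_i\notin V\}$, and let $\omega_\nu$ be the minimum of $1$ and the numbers $s_{i\nu}$ with $i\in J$. We claim that $\omega_\nu>0$ for large $\nu$ and that $\delta_\nu/\omega_\nu\to0$. Note that $\delta_\nu\to0$. For $i\in J$, either $s_{i\nu}$ has a positive limit, or $u_i\in N$ and $YZu_i\neq0$. In the second case, (6) and Lemma 2.1(a) give
$$\delta_\nu^2\|Y_\nu Z_\nu u_{i\nu}\|^2\leq s_{i\nu}\operatorname{tr}(Y_\nu S'_\nu Y_\nu)\leq2M^2\epsilon_\nu s_{i\nu},$$
so $\delta_\nu/s_{i\nu}=O(\theta_\nu)$. This proves the claim.

We may assume that each ratio $s_{i\nu}/\omega_\nu$ converges in $[0,\infty]$. Let $K$ be the set of indices for which the limit is zero. Let $U_\nu$ and $U$ be the spans of the $u_{i\nu}$ and of the $u_i$, respectively, for $i\in K$. Since $K\cap J=\emptyset$, we have $U\subseteq V$ and hence $Z_U=0$. Also, $\operatorname{ran}Y'_\nu\subseteq\ker S'_\nu\subseteq U_\nu$, so $U$ contains the range of a multiplier in $\Lambda$. Thus $U$ is active, and therefore regular.

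The maps $z\mapsto B(z)_{U_\nu}$ converge to $z\mapsto B(z)_U$, and by regularity they eventually have the same rank as the limit. Hence there are $\tilde h_\nu\to h$ such that $\tilde Z_\nu=B(\tilde h_\nu)$ satisfies $\tilde Z_\nu(U_\nu,U_\nu)=0$. In particular $\langle Y'_\nu,\tilde Z_\nu\rangle=0$. For large $\nu$,
$$-\langle Y_\nu,\tilde Z_\nu\rangle=(\nabla f(x'_\nu)-\nabla f(x_\nu))^T\tilde h_\nu\geq2\alpha\delta_\nu-\ell\delta_\nu\|\tilde h_\nu-h_\nu\|\geq\alpha\delta_\nu. \tag{7}$$

Let $\Pi_\nu=I-\Pi_{U_\nu}$, and put $w_i=\lim\omega_\nu/s_{i\nu}\in[0,\infty)$ for $i\notin K$. By (6),
$$\frac{\omega_\nu}{\delta_\nu}\,Y_\nu\Pi_\nu\longrightarrow\sum_{i\notin K}w_i\,YZu_iu_i^T .$$
Since $\delta_\nu/\omega_\nu\to0$, it follows that $Y_\nu\Pi_\nu\to0$, and so $\Pi_\nu Y\to0$. Now expand $\tilde Z_\nu=\tilde Z_\nu\Pi_\nu+\Pi_\nu\tilde Z_\nu-\Pi_\nu\tilde Z_\nu\Pi_\nu$. The last term contributes nothing in the limit, and
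$$\frac{\omega_\nu}{\delta_\nu}\langle Y_\nu,\tilde Z_\nu\rangle\longrightarrow2\sum_{i\notin K}w_i\|Y^{1/2}Zu_i\|^2 .$$
By (7), the left side is at most $-\alpha\omega_\nu$. Therefore $\omega_\nu\to0$, and $w_iYZu_i=0$ for all $i\notin K$.

As $\omega_\nu\to0$, we may assume that $\omega_\nu=s_{i\nu}$ for a fixed $i\in J$. For this index, $w_i=1$ and $u_i\in N\setminus V$, so $YZu_i\neq0$. This is a contradiction. $\square$

The last lemma constructs the perturbations that show the exponents to be sharp.

LEMMA 2.7. *Let $F$ be a chain of length $k\geq1$, and let $\bar Y,\bar S\succeq0$ satisfy $\operatorname{ran}\bar Y=F_1$ and $\ker\bar S=F_k$. There is $a>0$ with the following property. If $A\in T(F)$, $Z\perp T(F)$, $\|A\|,\|Z\|\leq a$ and $0<t\leq1$, then there are complementary pairs $(S,Y)$ and $(S',Y')$ with*
$$(S,Y)=(\bar S,\bar Y)+O(t^2),\qquad Y'-Y=t^{k-1}A+O(t^k),\qquad S'-S=t^kZ+O(t^{k+1}).$$
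*The implied constants do not depend on $A$, $Z$ or $t$.*

*Proof.* We use induction on $k$. Write matrices in blocks according to $\mathbb R^m=F_1\oplus W\oplus F_k^\perp$, where $W=F_k\cap F_1^\perp$. The second block is absent if $k=1$. The third block row of $A$ vanishes, and so do $Z_{11}$ and $Z_{12}$. The blocks $\bar Y_{11}$ and $\bar S_{33}$ are positive definite. Take $a$ no larger than their eigenvalues.

If $k\geq2$, there are complementary pairs $(S_2,Y_2)$ and $(S_2',Y_2')$ on $W$, all of size $O(t^2)$, with
$$Y_2'-Y_2=t^{k-1}A_{22}+O(t^k),\qquad S_2'-S_2=t^kZ_{22}+O(t^{k+1}).$$
For $k=2$ we have $A_{22}=0$. We take $Y_2=Y_2'=0$, and let $S_2'$ and $S_2$ be the positive and negative parts of $t^2Z_{22}$. For $k\geq3$, apply the induction hypothesis to $A_{22}$, $Z_{22}$ and the chain $H$ in (2), using $\Pi_{H_1}$ and $\Pi_W-\Pi_{H_{k-2}}$ as base matrices and decreasing $a$ if necessary. Then multiply the resulting four matrices by $t^2$.

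Define $G$ by
$$G^{-1}=\begin{pmatrix}I&0&0\\-t^{k-1}A_{21}\bar Y_{11}^{-1}&I&0\\t^k\bar S_{33}^{-1}Z_{31}&t^k\bar S_{33}^{-1}Z_{32}&I\end{pmatrix},$$
and set
$$\begin{aligned}Y&=\operatorname{diag}(\bar Y_{11},Y_2,0),&Y'&=G\operatorname{diag}(\bar Y_{11}+t^{k-1}A_{11},\,Y_2',\,0)\,G^T,\\S&=\operatorname{diag}(0,S_2,\bar S_{33}),&S'&=G^{-T}\operatorname{diag}(0,\,S_2',\,\bar S_{33}+t^kZ_{33})\,G^{-1}.\end{aligned}$$
Both pairs are complementary.

We have $G_{21}=t^{k-1}A_{21}\bar Y_{11}^{-1}$, while $G_{31}$ and $G_{32}$ are $O(t^k)$. Hence $Y'_{11}=\bar Y_{11}+t^{k-1}A_{11}$, and the third block row of $Y'$ is $O(t^k)$. When $k\geq2$, the blocks $Y'_{21}$ and $Y'_{22}$ differ from $t^{k-1}A_{21}$ and $Y_2'$ by $O(t^{2k-2})=O(t^k)$. This proves the estimate for $Y'-Y$.

In $S'$, the middle block contributes $\operatorname{diag}(0,S_2',0)+O(t^{k+1})$, because $S_2'=O(t^2)$. The last block contributes $\bar S$ plus $t^k$ times the third block row and column of $Z$, with error $O(t^{2k})$. Since $2k\geq k+1$, the estimate for $S'-S$ follows. $\square$

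We can now prove the main result.

THEOREM 2.2. *Let Assumptions 1 and 2 hold with $\beta=2$. Then $d\in\{1,2,3,\infty\}$. Put $\gamma=d/(d+1)$ if $d$ is finite, and $\gamma=1$ otherwise.*

(a) *There are $\kappa>0$ and a neighborhood of $0$ on which*
$$\|X(P)-X(Q)\|\leq\kappa\|P-Q\|^\gamma .$$

(b) *If $d$ is finite, every neighborhood of $0$ contains sequences $P_\nu\neq Q_\nu$ with $\|P_\nu-Q_\nu\|\to0$ and*
$$\liminf_{\nu\to\infty}\frac{\|X(P_\nu)-X(Q_\nu)\|}{\|P_\nu-Q_\nu\|^\gamma}>0 .$$

*Thus $\gamma\in\{1/2,\,2/3,\,3/4,\,1\}$ is the largest exponent in $(0,1]$ for which (1) holds.*

*Proof.* We prove (1) with exponent $d/(d+1)$ when $d\leq3$, and with exponent $1$ when $4\leq d\leq\infty$. We then prove (b), with exponent $d/(d+1)$, for every finite $d$. These two statements are incompatible when $4\leq d<\infty$, so the theorem follows.

*Upper bound.* For $d=1$, Lemma 2.1(a) suffices. Let $d\geq2$, and suppose that the asserted bound fails along $P_\nu,Q_\nu\to0$. Then $\theta_\nu\to0$, and if $d\leq3$, also $\epsilon_\nu^d/\delta_\nu^{d+1}\to0$. By Lemma 2.1(a), $\epsilon_\nu/D_\nu\leq\theta_\nu^2/(2\alpha)\to0$.

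Pass to a subsequence on which $h_\nu\to h$, $A_\nu\to A\neq0$ and $Y_\nu\to Y\in\Lambda$. Lemma 2.1 shows that $Z_\nu\to Z=B(h)$ and that
$$YZY=YZA=S_0A=0,\qquad B^*A=0,\qquad\operatorname{tr}((ZA)^j)=0\quad(j\geq1).$$
In particular, $ZA$ is nilpotent. The space $V=\{v\in N:YZv=0\}$ contains $\operatorname{ran}Y+\operatorname{ran}A$ and satisfies $Z(\operatorname{ran}Y,V)=0$. By Lemma 2.6, $Z_V\neq0$. Lemma 2.5 therefore gives $d\leq3$. But then
$$\|A_\nu(Z_\nu A_\nu)^{d-1}\|\leq\frac{M\theta_\nu^{d-1}}{D_\nu}\leq\frac{M\epsilon_\nu^d}{2\alpha\delta_\nu^{d+1}}\to0 .$$
So $A(ZA)^{d-1}=0$, and Lemma 2.5 gives the contradiction $d\leq d-1$.

*Lower bound.* Let $F$ be an active chain of length $k=d$ that is not regular. Choose $Y_*\in\Lambda$ with $\operatorname{ran}Y_*\subseteq F_1$, and for $\eta>0$ put
$$\bar Y=Y_*+\eta\Pi_{F_1},\qquad\bar S=S_0+\eta(I-\Pi_{F_k}).$$
Then $\operatorname{ran}\bar Y=F_1$ and $\ker\bar S=F_k$.

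By strong convexity, $\nabla f$ has a continuous inverse on $\mathbb R^n$. Each complementary pair $(S,Y)$ thus determines, continuously, a point $x=(\nabla f)^{-1}(B^*Y)$ and a perturbation $P=B(x)+B_0-S$ with $X(P)=x$. Fix $\eta$ so small that the perturbation $\bar P$ determined by $(\bar S,\bar Y)$ lies in the interior of the given neighborhood, with $\|\bar P\|<\rho$.

Take $G_\nu\to I$ with $\operatorname{rk}G_\nu F>\operatorname{rk}F$. Then $\Phi_{G_\nu}$ has a positive singular value $\lambda_\nu\to0$. Choose singular vectors $A_\nu\in T(F)$ and $h_\nu\in\mathbb R^n$, all of the same norm $b>0$, so that
$$B^*(G_\nu A_\nu G_\nu^T)=\lambda_\nu h_\nu,\qquad Z_\nu:=G_\nu^TB(h_\nu)G_\nu-\lambda_\nu A_\nu\perp T(F).$$
For small $b$, Lemma 2.7 applies to $A_\nu$ and $Z_\nu$. Use it with $t=t_\nu=\lambda_\nu/L$, where the constant $L$ is chosen below. Transform both resulting pairs by $(S,Y)\mapsto(G_\nu^{-T}SG_\nu^{-1},\,G_\nu YG_\nu^T)$. We obtain complementary pairs $(S_\nu,Y_\nu)\to(\bar S,\bar Y)$ and $(S'_\nu,Y'_\nu)$ with
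$$\|B^*(Y'_\nu-Y_\nu)-Lt^kh_\nu\|\leq Ct^k,\qquad S'_\nu-S_\nu=t^kB(h_\nu)+O(t^{k+1}),$$
where $C$ does not depend on $L$. With $L=(C+1)/b$,
$$h_\nu^TB^*(Y'_\nu-Y_\nu)\geq b\,t^k. \tag{8}$$

Let $x_\nu$ and $P_\nu$ be determined by $(S_\nu,Y_\nu)$. Put $z_\nu=x_\nu+t^kh_\nu$ and $Q_\nu=B(z_\nu)+B_0-S'_\nu$. Then $P_\nu\to\bar P$ and $Q_\nu-P_\nu=O(t^{k+1})$.

Let $y_\nu=X(Q_\nu)$. The point $z_\nu$ is feasible for $Q_\nu$, so $\nabla f(y_\nu)^T(z_\nu-y_\nu)\geq0$. Its slack matrix is $S'_\nu$, so $(B^*Y'_\nu)^T(z_\nu-y_\nu)\leq0$. Therefore
$$(B^*Y'_\nu-\nabla f(y_\nu))^T(z_\nu-y_\nu)\leq0. \tag{9}$$
Suppose that $y_\nu-x_\nu=o(t^k)$ along a subsequence. Then $\nabla f(y_\nu)=B^*Y_\nu+o(t^k)$. By (8), the left side of (9) is at least $b\,t^{2k}+o(t^{2k})$, which is impossible. Hence $\liminf\|y_\nu-x_\nu\|/t^k>0$. Since $\|P_\nu-Q_\nu\|=O(t^{k+1})$, this proves (b). $\square$

REMARK 2.2. (a) The best exponent depends on $f$ only through $x_0$ and $\nabla f(x_0)$. It is determined by the active chains of lengths one, two and three.

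(b) For almost every $(B_1,\ldots,B_n)$, every regular chain of length at most three has full rank. Indeed, there are finitely many lists of dimensions, and a fixed chain has full rank for all $B$ outside a proper algebraic set. For such $B$ and $d\in\{2,3\}$, Theorem 2.1 with $j=d-1$ gives the best exponent with explicit constants.

## 3. Applications

### 3.1. PROBLEMS WITH EXPONENTS 2/3, 3/4 AND 1

In both examples below, $B_0=0$, $x_0=0$ and $N=\mathbb R^m$. The range of $B$ contains a positive definite matrix, so the hypotheses of [1, Theorem 2.3] are satisfied.

EXAMPLE 3.1. Let $m=n=2$, $B(x)=\operatorname{diag}(x_1,x_2)$ and $f(x)=c^Tx+\|x\|^2$ with $c\geq0$. Then $\Lambda$ consists of the positive semidefinite matrices with diagonal $c$. A nonzero space $T(F)$ is $U\odot U$, $U\odot\mathbb R^2$ or $\mathbb S^2$, where $U$ is a line. The only chains that lack full rank are those with $T(F)=U\odot\mathbb R^2$ and $U$ a coordinate axis, and these are not regular.

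For $c=(1,1)$, no coordinate axis is active. Hence $d=\infty$ and $X$ is Lipschitz near $0$, although the multiplier is not unique.

For $c=(1,0)$, the chain $(\mathbb Re_1,\mathbb R^2)$ is active, so $d=2$. This is the example of Bonnans and Shapiro. Theorem 2.2 shows that its rate $2/3$ along one ray is in fact a uniform exponent for all pairs of small perturbations.

Now take $f(x)=x_1+|x_1|^\beta+|x_2|^\beta$ with $\beta\geq2$. Theorem 2.1 applies with $j=1$ and gives $\gamma=2/(\beta+1)$. For $P=t(e_1e_2^T+e_2e_1^T)$ with $t>0$, the solution satisfies $x_1x_2=t^2$ and $x_1+\beta x_1^\beta=\beta x_2^\beta$. So $x_2$ has exact order $t^{2/(\beta+1)}$ as $t\to0$, and the exponent is sharp.

EXAMPLE 3.2. Let $m=3$, $n=4$, $f(x)=x_1+\|x\|^2$, and
$$B(x)=\begin{pmatrix}x_1&x_3&x_2\\x_3&x_2&x_4\\x_2&x_4&x_3\end{pmatrix},\qquad A(a,b)=\begin{pmatrix}0&-b&-a\\-b&2a&0\\-a&0&2b\end{pmatrix}.$$
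Here $B(3,1,1,0)\succ0$, and $\ker B^*$ consists of the matrices $A(a,b)$. Every multiplier has the form $Y=e_1e_1^T+A(a,b)$ with $a,b\geq0$. We show that $d=3$.

Since $\det A(a,b)=-2(a^3+b^3)$, a nonzero singular element of $\ker B^*$ is a multiple of $A(1,-1)$. Its range is $v^\perp$, where $v=(-2,1,1)^T$. This plane is not active, because $(Yv)_1=-2-a-b\neq0$ for all $Y\in\Lambda$. Hence $B^*$ is injective on $V\odot V$ for every proper active subspace $V$. It is surjective on $\mathbb S^3$.

Among the active chains of length at most two, only those of the form $(U,\mathbb R^3)$ remain, and $U\neq\{0\}$ because $0\notin\Lambda$. The only multiplier of rank one is $e_1e_1^T$. So if $\dim U=1$, then $U=\mathbb Re_1$, and $B^*$ is injective on $U\odot\mathbb R^3$.

If $\dim U\geq2$, then $B^*$ is surjective on $U\odot\mathbb R^3$. Otherwise $B(x)$ would annihilate $U$ for some $x\neq0$. It would then be semidefinite, with $x_1=\langle Y,B(x)\rangle=0$ for a multiplier $Y$ whose range lies in $U$. This forces $x=0$. Thus $d\geq3$.

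Finally, consider the active chains $F^w=(\mathbb Re_1,\operatorname{span}\{e_1,w\},\mathbb R^3)$. For $w=e_2$, the four-dimensional space $T(F^w)$ contains $A(1,0)$. For $w=e_2+e_3$, it meets $\ker B^*$ only in $0$. Hence $F^{e_2}$ is not regular, $d=3$, and the best exponent is $3/4$.

### 3.2. PATTERNED COVARIANCE MATRICES

In the covariance problems of [1, Section 3.2], the constraint is homogeneous. In that case a single rank computation settles the exponent.

COROLLARY 3.1. *Let Assumptions 1 and 2 hold with $\beta=2$, and suppose that $B_0=0$ and $S_0\neq0$. The best exponent in (1) is $1$ if $B^*$ is injective on $N\odot N$, and it is $1/2$ otherwise.*

*Proof.* In the first case every active chain has full rank, so $d=\infty$. In the second case, note that $Z=S_0$ lies in $\operatorname{ran}B$, annihilates $N$, and satisfies $v^TZv>0$ for some $v$. By Lemma 2.3(b), the active subspace $N$ is not regular, so $d=1$. $\square$

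Let $f(x)=\|B(x)-\bar B\|^2$, where $\bar B$ is a symmetric matrix with positive trace, $B$ is injective, and $I\in\operatorname{ran}B$. The hypotheses of Corollary 3.1 then hold. In particular $S_0\neq0$, because a small positive multiple of $I$ is closer to $\bar B$ than $0$ is. If $\dim N\leq1$, then $B^*$ is injective on $N\odot N$, and $X$ is Lipschitz near $0$. For two of the patterns in [1], we show that the exponent is exactly $1/2$ in all other cases. It suffices to find nonzero $u,w\in N$ with $u^TB(x)w=0$ for all $x$.

Symmetric circulant matrices have a common orthonormal basis of eigenvectors, and $N$ is spanned by some of its members. If $\dim N\geq2$, two of these serve as $u$ and $w$.

The pattern worked out in detail in [1] is
$$B(x)=\begin{pmatrix}x_1&x_2&x_3&x_4\\x_2&x_1&x_3&x_4\\x_3&x_3&x_1&x_4\\x_4&x_4&x_4&x_1\end{pmatrix}.$$
The vector $u=(1,-1,0,0)^T$ is an eigenvector of every $B(x)$, with eigenvalue $x_1-x_2$. Let $S_0=B(x)$, so that $x_1>0$, and suppose that $\dim N\geq2$. If $u\in N$, take any nonzero $w\in N\cap u^\perp$.

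If $u\notin N$, then $N\subseteq u^\perp$, so the quadratic form of $S_0$ has rank at most one on $u^\perp$. In the basis $(e_1+e_2)/2,\ e_3,\ e_4$, this means
$$\begin{pmatrix}(x_1+x_2)/2&x_3&x_4\\x_3&x_1&x_4\\x_4&x_4&x_1\end{pmatrix}=zz^T$$
for some $z\in\mathbb R^3$. From $z_1z_3=z_2z_3$ and $z_3^2=x_1>0$ we get $z_1=z_2$, and hence $x_1=x_2$. Then $u\in N$, a contradiction.

For both patterns, therefore, the square root bound of Deng and Hu improves to a Lipschitz bound when the fitted covariance matrix has rank at least $m-1$, and its exponent is optimal when the rank is smaller. Both cases occur, as one sees by taking $\bar B$ to be the identity or, for $m\geq3$, the matrix of all ones.
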